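# Learning by Confusion Can Locate a Phase Transition Without a Fisher Information Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central peak of learning by confusion (LBC) has been found to follow the maximum of the Fisher information, and therefore to depend on how the sweep is parametrized. We ask what remains on the grid uniform in thermodynamic length, which involves no choice of parameter and on which the Fisher information is constant. We derive an exact sum rule for the Bayes error on this grid and use it to prove that the peak survives. We assume a bounded energy per site and a sweep that is free of partition-function zeros, with positive specific heat, away from one point. The highest interior peak then converges to that point if there is a latent heat, or if the specific heat diverges, jumps, or has a cusp of unbounded slope. These assumptions hold for the square-lattice Ising model. The error at the peak tends to $\pi/2-1$ at two-phase coexistence. Under finite-size scaling with $0<\alpha<1$, it tends to a number strictly between $\pi/2-1$ and $\sqrt{2/\pi}$ that is fixed by the scaling function.

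---

*Introduction.—* A finite system has an analytic free energy, so its phase transition must be inferred from a rounded feature that sharpens with size. Learning by confusion [1] supplies such a feature without an order parameter. Configurations from a sweep are labeled by the side of a trial point on which they were drawn, and a classifier is trained to recover the labels. An interior maximum of its accuracy is taken as the transition.

Previous work identified the Bayes-optimal classifier [2] and bounded a local version of LBC by the Fisher information [3]. Issa and Scalettar [4] then analyzed the global confusion curve. For a sweep uniform in $x$, they wrote the Bayes error as $E=c/\sqrt{F_x}$, with $F_x$ the Fisher information and $c$ a dimensionless overlap equal to $\sqrt{2/\pi}$ for Gaussian distributions. They found that $c$ varies slowly, so that the peak follows the maximum of $F_x$ and differs between grids uniform in $T$, $\ln T$, and $\beta$.

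One grid is the same whichever of these variables we start from. It is uniform in thermodynamic length [5], is known in statistics as the Jeffreys prior [6], and is a standard choice for replica exchange [7]. On this grid $F_x\equiv1$. There is no Fisher maximum to follow, and the bound of Ref. [3] is constant. For independent samples, Welch and Peers [8] showed that the Jeffreys prior matches posterior and sampling quantiles to high order. Together with the balance condition of Ref. [4], their result suggests a flat confusion curve. Does removing the choice of parameter also remove the transition?

In this Letter we show that it does not, under the assumptions stated below. We first derive a sum rule in which departures from Gaussian statistics enter the error with one sign. We then prove that the peak survives at a broad class of transitions. Finally, we show that its height separates two-phase coexistence from a continuous transition with $0<\alpha<1$. Normality has been characterized through medians of exponential families before [9], but we know of no earlier form of the sum rule.

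*Setup.—* We consider the equilibrium family

$$P_\lambda(dq)=e^{\lambda q-\psi(\lambda)}\,\Omega(dq),\tag{1}$$

with $q$ nonconstant and $\psi$ finite on the real line. For a thermal sweep, $\lambda=\beta$ and $q$ is minus the energy. The mean and variance of $q$ are $\mu=\psi'$ and $\sigma^2=\psi''$. We sample $a\le\lambda\le b$ uniformly in the thermodynamic length

$$dx=\sigma\,d\lambda .\tag{2}$$

A trial point $\lambda_0$ defines the class mixtures $A=\int_a^{\lambda_0}P_\lambda\,dx$ and $B=\int_{\lambda_0}^bP_\lambda\,dx$. The Bayes error is $E=\int\min(A,B)$, and the accuracy is $1-E/\!\int dx$. A confusion peak is thus a minimum of $E$, and on this grid $E$ is the overlap itself. The Gaussian family has $E\equiv c_0=\sqrt{2/\pi}$ on an infinite sweep [4].

The optimal classifier compares $q$ with a decision boundary $t$ [4]. With $G_t(\lambda)=P_\lambda(q>t)$, which is nondecreasing in $\lambda$,

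$$E(\lambda_0)=\inf_t\Big[\int_a^{\lambda_0}G_t\,dx+\int_{\lambda_0}^b(1-G_t)\,dx\Big].\tag{3}$$

We will instead fix the boundary and optimize the trial point. This gives the error

$$e(t)=\int_a^b\min(G_t,1-G_t)\,dx,\qquad E(\lambda_0)\le e(t)\ \text{ if }\ G_t(\lambda_0)=\tfrac12 .\tag{4}$$

*Models.—* For statements about the thermodynamic limit, we consider systems of $N$ sites on a fixed finite sweep and assume the following.

**(R)** We have $|q|\le CN$ and $\psi_N/N\to f$ on $[a,b]$. Every point of $[a,b]$ except one interior point $\lambda_c$ is *regular*: it has a complex neighborhood free of zeros of $e^{\psi_N}$ for all large $N$, and $f''>0$ there.

This is the usual Yang–Lee picture of an isolated transition. In the Supplemental Material we verify it for the square-lattice Ising torus, using the exact solution [10,11].

The ends of the sweep give trivially high accuracy. We therefore fix $a<a'<\lambda_c<b'<b$ and let $\lambda_P$ be any minimizer of $E_N$ on $[a',b']$. Throughout, $C$ denotes a positive constant whose value may change from line to line.

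*The sum rule behind the confusion peak.—* Let $z$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$. Write $q=Q(z)$, with $Q$ nondecreasing, and define

$$r(z)=\frac1{\phi(z)}\int_z^\infty (Q-\mu)\,\phi\,dz .\tag{5}$$

This nonnegative function solves Stein's equation $zr-r'=Q-\mu$ [12]. It equals $\sigma$ identically exactly when $q$ is Gaussian. Also $r(0)=M/c_0$, where

$$M=\int\min(G_t,1-G_t)\,dt$$

is the mean absolute deviation of $q$ from its median.

The main step is to find a center of the distribution that always moves with $\lambda$ at a rate of at least $r(0)^2$. We take

$$W=\int QY\,dz,\qquad Y(z)=2\big[\phi(z)-|z|\,\Phi(-|z|)\big].\tag{6}$$

The weight $Y$ is a probability density with $0<Y\le2\phi$. It satisfies $Y-zY'-Y''=2\delta(z)$.

For fixed $t$, define $u$ by $\Phi(-u)=G_t$. Since $\partial_\lambda G_t=\langle(q-\mu)1_{q>t}\rangle=\phi(u)r(u)$, we have $\partial_\lambda u=-r(u)$, and hence $\partial_\lambda W=\int Yr\,dQ$. Two integrations by parts give

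$$\begin{aligned}\partial_\lambda W&=-\int (Yr)'(zr-r')\,dz\\&=\int Yr'^2\,dz+\frac12\int(Y-zY'-Y'')\,r^2\,dz\\&=\int Yr'^2\,dz+r(0)^2 .\end{aligned}\tag{7}$$

This is a ground-state representation of the kind used for Hardy inequalities. Its analytic details are checked in the Supplemental Material. Now set

$$h=\frac{\mu+W}2,\qquad D=\big[\sigma-r(0)\big]^2+\int Yr'^2\,dz .\tag{8}$$

The *deficit* $D$ is nonnegative and vanishes only for a Gaussian. The function $h$ increases with $\lambda$, and $|h-\mu|\le\sigma$. Adding $\partial_\lambda\mu=\sigma^2$ to Eq. (7) gives

$$\partial_\lambda h=\frac{\sigma M}{c_0}+\frac D2 .\tag{9}$$

Since $\int e\,dt=\int\sigma M\,d\lambda$, we obtain the sum rule

$$\int e(t)\,dt=\sqrt{\frac2\pi}\,\Big[h(b)-h(a)-\frac12\int_a^bD\,d\lambda\Big].\tag{10}$$

Equation (10) is exact for every system and every finite sweep. Up to one standard deviation at each end, $h(b)-h(a)$ is the range of $q$ that the sweep covers. Non-Gaussian fluctuations anywhere in the sweep therefore lower the average error.

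*The range of the error.—* Two universal constants bracket the error at the peak.

**Theorem 1.**

(a) $E>\pi/2-1$ at every trial point whose thermodynamic distance from both ends of the sweep is at least $\pi$.

(b) Suppose that $q$ is unbounded above and below, that $\sigma$ is bounded on the real line, and that the sweep is the whole line. Then $\inf E\le\sqrt{2/\pi}$, with equality only for the Gaussian family.

For (a) we use the statistical angle of Wootters [13]. Write the probability that the optimal classifier answers $B$ as $G=\sin^2(\vartheta/2)$. The Cauchy–Schwarz inequality gives $|dG/dx|\le\sqrt{G(1-G)}$, that is, $|d\vartheta/dx|\le1$. If $\vartheta=\vartheta_0$ at the trial point, then

$$E\ge\int_0^{\vartheta_0}\sin^2\frac s2\,ds+\int_0^{\pi-\vartheta_0}\sin^2\frac s2\,ds=\frac\pi2-\sin\vartheta_0 .\tag{11}$$

Equality with $\pi/2-1$ would make $G$ pass from $1/2$ to $1$ at finite $\lambda$. This is impossible, because all $P_\lambda$ have the same null sets.

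Part (b) follows from a localized form of Eq. (10) and is proved in the Supplemental Material. Among the families in (b), only the Gaussian keeps its error at or above $c_0$ everywhere.

*Survival of the peak.—* We next ask how singular the free energy can be if the confusion curve has no peak of depth greater than $O(1/N)$.

**Theorem 2.** Assume (R).

(a) $E_N=c_0+O(1/N)$, uniformly on compact subsets of $(a,b)\setminus\{\lambda_c\}$.

(b) Let $U\subset(a,b)$ be an open interval containing $\lambda_c$. Suppose that $E_N\ge c_0(1-K/N)$ on $U$ for some constant $K$ and infinitely many $N$. Then $f$ is twice continuously differentiable on $U$, $f''>0$, and

$$\ln f''+8Kf\ \text{ is convex on }U.\tag{12}$$

(c) If the conclusion of (b) fails for every $K$ and $U$, then

$$\lambda_P\to\lambda_c,\qquad N\big[c_0-E_N(\lambda_P)\big]\to\infty .\tag{13}$$

Parts (a) and (b) are proved in the Supplemental Material. The idea in (b) is that a lower bound on the error gives, through the sum rule, an upper bound on $\int D\,d\lambda$. A distribution that stays so close to Gaussian cannot change its width quickly.

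Part (c) follows from the other two. For any $U$ and $K$, part (b) gives $\inf_UE_N<c_0(1-K/N)$ for all large $N$. If $K$ is large, part (a) excludes such values on $[a',b']\setminus U$.

A convex function is locally Lipschitz, and its slope can only jump upward. Hence Eq. (13) holds whenever there is a latent heat, or the specific heat diverges, jumps, has a cusp of unbounded slope, or has a maximum at a corner. This includes every power-law singularity with exponent $\alpha>-1$. It also includes the logarithmic divergence of the square-lattice Ising model, for which the result is unconditional. The theorem makes no claim about a peak at smooth singularities such as the Berezinskii–Kosterlitz–Thouless transition.

*Peak height and finite-size scaling.—* At stronger transitions the peak keeps a finite depth.

**Theorem 3.** Assume (R).

(a) Suppose that along some sequence $\lambda_N\to\lambda_c$ the distribution of $q/N$ converges to one with exactly two values. Then $E_N(\lambda_P)\to\pi/2-1$.

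(b) Suppose that $\ell_N\to0$ and that, for every sequence $\lambda_N=\lambda_c+\ell_Ns_N\to\lambda_c$,

$$\frac{\ell_N^2\,\sigma_N^2(\lambda_N)}{\mathcal F(s_N)}\to1 .\tag{14}$$

Here $\mathcal F$ is continuous and positive, and $\mathcal F(s)\sim\mathcal F_\pm|s|^{-\alpha}$ as $s\to\pm\infty$, with $\mathcal F_\pm>0$ and $0<\alpha<1$. Then $E_N(\lambda_c+\ell_Ns)$ converges locally uniformly to a function $E_\infty(s)$ determined by $\mathcal F$. Moreover,

$$\lambda_P=\lambda_c+O(\ell_N),\qquad E_N(\lambda_P)\to c_*=\min E_\infty,\qquad \frac\pi2-1<c_*<\sqrt{\frac2\pi}.\tag{15}$$

The proof is in the Supplemental Material. The hypothesis of (a) is two-phase coexistence, as established for Potts models with many states [14]. Part (a) also shows that the constant in Theorem 1(a) is sharp.

Equation (14), with $\ell_N=L^{-1/\nu}$ for linear size $L$, is ordinary finite-size scaling of the specific heat. It is expected for the three-state Potts, Baxter–Wu, and tricritical Blume–Capel sweeps of Ref. [4], although we do not prove it for them. The nonuniversal metric factor [15] acts as $\mathcal F(s)\to k^2\mathcal F(ks)$, which only rescales $q$ and leaves $c_*$ unchanged. Within the scaling hypothesis, $c_*$ therefore depends only on the universality class, the sample shape, and the boundary conditions.

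*Conclusions.—* In summary, the confusion peak does not require a Fisher maximum. On the grid where the Fisher information is constant, the Bayes error responds to non-Gaussian fluctuations through an exact sum rule. For the transitions in Theorem 2(c), this response produces a peak that converges to the transition and involves no choice among $T$, $\ln T$, and $\beta$.

The height of this peak also carries information. It tends to $\pi/2-1\simeq0.571$ at two-phase coexistence and to a strictly larger value under Eq. (14), against a background of $\sqrt{2/\pi}\simeq0.798$. Reading it requires no critical exponent.

Our results concern the Bayes-optimal classifier on a continuous grid, and constructing that grid requires the variance of $q$. For $\alpha\le0$ we have not determined the rate at which the peak approaches $\lambda_c$, nor its depth beyond Eq. (13). Both would be needed to judge how many samples a trained network requires to see it.

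---

## Supplemental Material

We give (1) the verification of (R) for the Ising model, (2) three consequences of the sum-rule construction, (3) the proof of Theorem 1(b), (4) estimates at regular points, (5) the proof of Theorem 2(b), and (6) the proof of Theorem 3.

### 1. The Ising model

Take unit coupling and $0<a<\beta_c<b$. On the $L\times L$ torus [11],

$$e^{\psi_N}=\tfrac12(2\sinh2\beta)^{N/2}\,(Z_1+Z_2+Z_3+Z_4).$$

The $Z_i$ are the products of $e^{L\epsilon_k/2}\pm e^{-L\epsilon_k/2}$ over odd or over even $k\in[0,2L)$. Here $\cosh\epsilon_k=\cosh2\beta\coth2\beta-\cos(\pi k/L)$. All $\epsilon_k$ are positive, except that $\epsilon_0<0$ for $\beta<\beta_c$.

Consider a small complex disk around a real $\beta\ne\beta_c$. There the positive branch of $\epsilon$ is analytic and periodic in the angle $\pi k/L$, with real part bounded below. Its odd and even Riemann sums thus differ by an exponentially small amount. Each $Z_i$ is therefore $\pm[1+o(1)]$ times one common nonzero number, with at most one minus sign, and the sum cannot vanish. Onsager's specific heat [10] is positive and diverges at $\beta_c$. Hence (R) and the hypothesis of Theorem 2(c) hold.

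### 2. Consequences of the sum-rule construction

*Justification of Eq. (7).—* The layer-cake formula and Tonelli's theorem give

$$W(\lambda_2)-W(\lambda_1)=\int dt\int_{u(t,\lambda_2)}^{u(t,\lambda_1)}Y\,dz=\int_{\lambda_1}^{\lambda_2}d\lambda\int Yr\,dQ .$$

Thus $W$ is absolutely continuous, and Eqs. (7) and (9) are understood almost everywhere.

The boundary terms in Eq. (7) are $Yr(Q-\mu)$ and $\tfrac12(Y'-zY)r^2$. We have $Y+|Y'|\le C\phi$. As $z\to\infty$, monotonicity of $Q$ and the Cauchy–Schwarz inequality bound both terms by $C\int_z^\infty(Q-\mu)^2\phi\to0$. The limit $z\to-\infty$ is symmetric.

*The deficit controls the shape.—* Write

$$Q=\mu+\sigma\,[z+\Delta(z)],\qquad \zeta=\frac{h-\mu}\sigma=\tfrac12\langle (Y/\phi)\Delta\rangle,\qquad|\zeta|\le1 .$$

The ratio $Y/\phi=2\int_0^\infty v\,e^{-v|z|-v^2/2}dv$ is Lipschitz and at least $1/[C(1+z^2)]$. For $\rho=r-\sigma$, the Cauchy–Schwarz inequality gives

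$$|\rho(z)|\le\sqrt D\,\Big(1+\Big|\int_0^zY^{-1}\Big|^{1/2}\Big),$$

so $\langle|\rho|\rangle\le C\sqrt D$.

Since $\sigma\Delta=z\rho-\rho'$, we have $\sigma\langle g\Delta\rangle=\langle g'\rho\rangle$ for Lipschitz $g$. Also $\langle\Delta^2\rangle=-2\langle z\Delta\rangle$, because $z+\Delta$ has unit variance. Consequently,

$$|\langle g\Delta\rangle|\le C\|g'\|_\infty\frac{\sqrt D}\sigma,\qquad \langle\Delta^2\rangle+|\zeta|+\zeta^2\le C\frac{\sqrt D}\sigma .\tag{SM.1}$$

Expanding $Q-h=\sigma(z+\Delta-\zeta)$ then gives

$$\big|\langle\operatorname{sgn}z\,(Q-h)^2\rangle\big|\le C\sigma\sqrt D .\tag{SM.2}$$

*The deficit controls the width.—* For independent samples $q_1,q_2$, let

$$S=\tfrac{\sqrt\pi}2\langle|q_1-q_2|\rangle=\sigma\big[1+\sqrt\pi\,\langle(2\Phi-1)\Delta\rangle\big].$$

Differentiating in $\lambda$ inserts the factor $q_1+q_2-2\mu$, so

$$\partial_\lambda S=\sqrt\pi\,\langle(2\Phi-1)(Q-\mu)^2\rangle=\sqrt\pi\,\sigma^2\langle(2\Phi-1)(2z\Delta+\Delta^2)\rangle .$$

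By Eq. (SM.1),

$$|S-\sigma|\le C\sqrt D,\qquad|\partial_\lambda S|\le C\sigma\sqrt D\le C\big(S\sqrt D+D\big).\tag{SM.3}$$

*Localization.—* Let $w\ge0$ be smooth, integrable, and supported in the range of $h$. Multiplying Eq. (9) by $w(h)$ and integrating gives

$$\int w(t)\Big[\frac{e(t)}{c_0}-1\Big]dt=\int_a^b\Big[\mathcal T-\frac12w(h)D\Big]d\lambda,\tag{SM.4}$$

where

$$\mathcal T=\frac\sigma{c_0}\int[w(t)-w(h)]\min(G_t,1-G_t)\,dt .$$

We expand $\mathcal T$ with Taylor's formula and the identity

$$\int g'(t)\min(G_t,1-G_t)\,dt=\langle\operatorname{sgn}z\;g(Q)\rangle .\tag{SM.5}$$

This identity follows by splitting the integral at the median $Q(0)$.

### 3. The Gaussian is extremal

We prove Theorem 1(b). Rescale $q$ so that $\sigma\le1$. Then $\langle e^{v(q-\mu)}\rangle\le e^{v^2/2}$ at every $\lambda$, and the Cauchy–Schwarz inequality gives $\langle|q-h|^3e^{|q-h|}\rangle\le C\sigma$. Both $\mu$ and $h$ range over the whole line, because $q$ is unbounded.

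Take $w(t)=\operatorname{sech}(t/\Lambda)$ with $\Lambda\ge1$. Then $|w'|\le w/\Lambda$, $|w''|\le w/\Lambda^2$, and $w(t)\le w(h)e^{|t-h|}$. Equations (SM.5) and (SM.2) give

$$|\mathcal T|\le Cw(h)\Big[\frac{\sigma\sqrt D}\Lambda+\frac{\sigma^2}{\Lambda^2}\Big]\le w(h)\Big[\frac D4+\frac{C\sigma^2}{\Lambda^2}\Big].$$

Since $\sigma^2\le2\partial_\lambda h$, we have $\int w(h)\sigma^2d\lambda\le2\pi\Lambda$. Equation (SM.4) becomes

$$\int w\Big[\frac e{c_0}-1\Big]dt\le-\frac14\int w(h)D\,d\lambda+\frac C\Lambda .$$

For a non-Gaussian family $D>0$, and the right side is negative for large $\Lambda$. Hence $e(t)<c_0$ for some $t$. As $G_t$ increases from $0$ to $1$, it crosses $1/2$, and Eq. (4) gives $\inf E<c_0$. ∎

### 4. Regular points

*Standardized variables.—* At a trial point $\lambda_0$, let $X=(q-\mu)/\sigma$ and $\Psi(v)=\ln\langle e^{vX}\rangle$. Let $\gamma=\psi'''/\sigma^3$ be the skewness. Substituting $\lambda=\lambda_0+v/\sigma$ gives

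$$E=\langle\min(\mathcal A,\mathcal B)\rangle,\qquad\mathcal A(X)=\int_{v<0}e^{vX}\omega\,dv,\qquad\mathcal B(X)=\int_{v>0}e^{vX}\omega\,dv.\tag{SM.6}$$

Here $\omega=e^{-\Psi}\sqrt{\Psi''}$ inside the sweep, and $\omega=0$ outside it.

For the rest of this section, $\lambda_0$ is regular. All $O$ estimates are uniform on compact sets of regular points.

On a zero-free disk, $\operatorname{Re}[\psi_N(\lambda)-\psi_N(\lambda_0)]\le CN$. The Borel–Carathéodory inequality gives $|\psi_N^{(j)}|\le Nj!\,C^j$ for $j\ge1$. By Vitali's theorem, all derivatives of $\psi_N/N$ converge to those of $f$. The cumulants of $X$ therefore satisfy $|\kappa_j|\le(j-2)!\,(C/\sqrt N)^{j-2}$ for $j\ge3$.

For a standardized variable with this cumulant bound, Ref. [16] gives

$$\sup_y|P(X\le y)-\Phi(y)|=O(N^{-1/2}),\tag{SM.7}$$

and, for $0\le y\le\sqrt N/C$,

$$P(\pm X\ge y)=\Phi(-y)\,e^{O(y^3/\sqrt N)}\big[1+O\big((1+y)/\sqrt N\big)\big].\tag{SM.8}$$

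*Quantiles.—* Inverting Eq. (SM.8) gives $|\Delta(z)|\le C(1+z^2)/\sqrt N$ for $|z|\le N^{1/4}$. Larger $|z|$ have exponentially small probability, and every moment of $X$ is bounded. Hence

$$\langle|\Delta|^p\rangle=O(N^{-p/2})\qquad\text{for every }p\ge1.\tag{SM.9}$$

Let $H_j$ be the monic Hermite polynomials. Taylor expansion gives $\langle H_{j+1}(X)\rangle=(j+1)\langle H_j\Delta\rangle+O(1/N)$. The generating function $e^{\Psi(v)-v^2/2}$ gives $\langle H_{j+1}(X)\rangle=\gamma\,\delta_{j,2}+O(1/N)$. Polynomials are dense in $L^2(\phi)$, and $\sqrt N\Delta$ is bounded there. For every $g\in L^2(\phi)$ it follows that

$$\langle g\Delta\rangle=\frac\gamma6\langle g\,(z^2-1)\rangle+o(N^{-1/2}).\tag{SM.10}$$

In particular, $\int z^2Y\,dz=1/2$ gives $\zeta=-\gamma/24+o(N^{-1/2})$.

*Proof of Theorem 2(a).—* We claim that, with an error $O(1/N)$ in $L^1(dv)$,

$$\omega(v)=e^{-v^2/2}\big[1+\gamma\,(v/2-v^3/6)\big].\tag{SM.11}$$

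For $|v|\le\ln N$ this is Taylor's formula. For larger $|v|$, convexity gives $\Psi(v)\ge|v|\ln N/3$, while $|q|\le CN$ gives $\Psi''\le CN$. This range, which contains the critical point, contributes less than any power of $1/N$.

The function $\mathcal B-\mathcal A$ is increasing. It is $O(N^{-1/2})$ at $X=0$, and its slope is at least $1/C$ on $[-1,1]$. The optimal boundary thus lies at $X=O(N^{-1/2})$. By Eq. (SM.7), moving the boundary to $X=0$ changes the decision with probability $O(N^{-1/2})$. On that event $|\mathcal B-\mathcal A|=O(N^{-1/2})$, so the error changes by $O(1/N)$. Equation (SM.11) now gives

$$E_N=\langle k(X)\rangle+\gamma\langle k_1(X)\rangle+O(1/N),\qquad k(y)=\int_0^\infty e^{-v|y|-v^2/2}dv .$$

Here $k_1$ is a fixed function of bounded variation, odd for $y\ne0$. By Eq. (SM.7), the term containing $k_1$ is $O(1/N)$. Also $\langle k(z)\rangle=c_0$.

It remains to bound

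$$\langle k(X)\rangle-\langle k(z)\rangle=\int k'(y)\,[\Phi(y)-P(X\le y)]\,dy .$$

The function $k'$ is odd, integrable, and of bounded variation. Fix an even probability density $\eta$ with finite first moment and Fourier transform supported in $[-1,1]$. Put $\eta_\tau(y)=\tau\eta(\tau y)$, with $\tau$ a small multiple of $\sqrt N$.

Then $\|k'-k'*\eta_\tau\|_1\le C/\tau$. By Eq. (SM.7), replacing $k'$ with $k'*\eta_\tau$ costs $O(1/N)$. Since the new function is odd, Parseval's identity bounds the remaining integral by

$$C\int_{-\tau}^{\tau}\big|\operatorname{Re}\langle e^{isX}\rangle-e^{-s^2/2}\big|\,\frac{ds}{|s|}.$$

Odd cumulants enter the real part only through a cosine. The cumulant bound therefore makes the absolute value at most $C(s^4+s^6)e^{-s^2/4}/N$. The integral is $O(1/N)$. ∎

### 5. A shallow confusion curve forces a regular free energy

We prove Theorem 2(b), taking limits along the given values of $N$.

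*Test functions.—* Let $\xi\ge0$ be smooth, compactly supported in $U$, and constant on a neighborhood of $[\lambda_c-2\epsilon,\lambda_c+2\epsilon]$. Put $I=[\lambda_c-\epsilon,\lambda_c+\epsilon]$.

On each side of $\lambda_c$, the map $f'$ is a diffeomorphism. We can therefore write $\xi=\chi\circ f'$, with $\chi$ smooth, compactly supported, and constant on $[f'(\lambda_c-2\epsilon),f'(\lambda_c+2\epsilon)]$. We apply Eq. (SM.4) with $w(t)=\chi(t/N)$.

For large $N$ and $t$ in the support of $w$, Chebyshev's inequality shows that $G_t$ crosses $1/2$ inside $U$. By Eq. (4) and the hypothesis, $e(t)\ge c_0(1-K/N)$. The left side of Eq. (SM.4) is thus at least $-K\int\chi$.

*The localization term.—* For $\lambda\in I$, monotonicity of $h$ places $h/N$ in the interval where $\chi$ is constant. Only $t$ with $t/N$ outside that interval contribute to $\mathcal T$. For these $t$, monotonicity of $G_t$ and Chernoff's bound at the regular points $\lambda_c\pm\epsilon$ give $\min(G_t,1-G_t)\le e^{-N/C}$. Since $|q|\le CN$, we obtain $\mathcal T\to0$ uniformly on $I$.

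For $\lambda\notin I$, Eq. (SM.5) gives

$$\mathcal T=\frac\sigma{c_0}\Big[\frac{\chi'}{2N}\langle\operatorname{sgn}z\,(Q-h)^2\rangle+\frac{\chi''}{6N^2}\langle\operatorname{sgn}z\,(Q-h)^3\rangle\Big]+O(N^{-1/2}),$$

with $\chi'$ and $\chi''$ evaluated at $h/N\to f'$. This is uniformly bounded by Eq. (SM.9).

Using Eq. (SM.10), $\langle|z|\rangle=c_0$, and $\langle|z|^3\rangle=2c_0$, the two averages are

$$\sigma^2\big[\tfrac5{12}c_0\gamma+o(N^{-1/2})\big]\qquad\text{and}\qquad\sigma^3\,[2c_0+o(1)].$$

Thus $\mathcal T\to\frac5{24}\chi'(f')f'''+\frac13\chi''(f')f''^2$. Integration by parts on each side of $\lambda_c$ gives $\int\chi''(f')f''^2d\lambda=-\int\chi'(f')f'''d\lambda$. Since $\chi'(f')f'''=\xi'\,(\ln f'')'$, Eq. (SM.4) yields

$$\frac12\limsup_N\int\chi(h/N)\,D\,d\lambda\le K\int\chi-\frac18\int\xi'\,(\ln f'')'\,d\lambda .\tag{SM.12}$$

The last integral is finite, because $\xi'$ vanishes near $\lambda_c$.

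*Continuity.—* First choose $\xi=1$ near $\lambda_c$. Then Eq. (SM.12) gives $\int_ID\,d\lambda\le C$, uniformly in $N$. By Eq. (SM.3), Grönwall's inequality, and the Cauchy–Schwarz inequality,

$$S(\lambda_2)\le[S(\lambda_1)+C]\,e^{C|\lambda_2-\lambda_1|^{1/2}}\qquad\text{for all }\lambda_1,\lambda_2\in I.$$

At regular points, $S/\sqrt N\to\sqrt{f''}$ by Eq. (SM.9). Hence $|\ln f''(\lambda_1)-\ln f''(\lambda_2)|\le C|\lambda_1-\lambda_2|^{1/2}$ for regular points of $I$, even on opposite sides of $\lambda_c$. So $f''$ has a finite positive limit at $\lambda_c$.

The same inequality gives $S^2\le CN$ throughout $I$. For $0<\epsilon'<\epsilon$,

$$\mu(\lambda_c+\epsilon')-\mu(\lambda_c-\epsilon')=\int\sigma^2d\lambda\le\int(2S^2+CD)\,d\lambda\le CN\epsilon'+C .$$

Dividing by $N$ and letting $N\to\infty$ and then $\epsilon'\to0$ excludes a jump of $f'$. Thus $f\in C^2(U)$ and $f''>0$.

*Convexity.—* We now have $\int\chi=\int\xi f''d\lambda=-\int\xi'f'd\lambda$. Put $V=\ln f''+8Kf$. Since $D\ge0$, Eq. (SM.12) gives $\int\xi'V'd\lambda\le0$ for every admissible $\xi$.

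Let $\xi$ approach the indicator of $[\lambda_1,\lambda_2]$, with both endpoints regular. We obtain $V'(\lambda_1)\le V'(\lambda_2)$. So $V'$ is nondecreasing on $U\setminus\{\lambda_c\}$. As $V$ is continuous, it is convex on $U$. ∎

### 6. Limits of the peak height

*Convergence of the error.—* Take trial points $\lambda_N\to\lambda_c$ with $\sigma_N(\lambda_N)\to\infty$. Suppose that the standardized generating functions $\Psi_N$ converge on the real line to a finite $\Psi$. Then $X_N$ converges in law to a variable $X$ with generating function $\Psi$, and $\Psi_N''\to\Psi''$.

Let $E[\Psi]$ be the error (SM.6) of the limiting family, swept over the whole line. Realize $X_N\to X$ almost surely and apply Fatou's lemma to both integrations. This gives

$$\liminf E_N(\lambda_N)\ge E[\Psi].\tag{SM.13}$$

Suppose in addition that $\Psi_N''$ is uniformly bounded over the sweep. Let $t$ satisfy $P(X=t)=0$ and $0<P(X>t)<1$. For small $\epsilon>0$ and all $v>0$,

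$$P_v(X_N\le t)\le\frac{e^{-v\epsilon}}{P_0(X_N>t+\epsilon)}\le Ce^{-v\epsilon},$$

with a symmetric bound for $v<0$. By dominated convergence, the error of the classifier with boundary $t$ converges to that of the same classifier in the limiting family.

If $X$ is unbounded above and below, such boundaries are dense. The limiting error is right-continuous in $t$, so in this case

$$E_N(\lambda_N)\to E[\Psi].\tag{SM.14}$$

*Two-phase coexistence.—* Shifting $\lambda_N$ by $O(1/N)$, we may assume that the two limiting weights are equal. Then $\Psi(v)=\ln\cosh v$. Also $\Psi_N''$ is uniformly bounded, because $|q|\le CN$ and $\sigma_N(\lambda_N)\ge N/C$. The error of the boundary $t=0$ converges to

$$\int_0^\infty(1-\tanh v)\operatorname{sech}v\,dv=\frac\pi2-1 .$$

The thermodynamic distance from $[a',b']$ to either end of the sweep is at least $\sqrt N/C$. Theorem 1(a) therefore supplies the matching lower bound. This proves Theorem 3(a).

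*Continuous transitions.—* By Eq. (14), the cumulant generating function of $\ell_N(q-\mu)$ at $\lambda_c$ converges to a function with second derivative $\mathcal F$. This defines a limiting family with natural parameter $s$. Let $E_\infty(s)$ be its error on the whole line.

The variance $\mathcal F$ is bounded and not constant, so the family is not Gaussian. Its mean ranges over the whole line because $\alpha<1$. Theorem 1(b) gives $\inf E_\infty<c_0$.

Equation (14) also implies that $\ell_N^2\sigma_N^2\le2\mathcal F\le C$ on some fixed neighborhood of $\lambda_c$, for all large $N$. Otherwise a diagonal sequence would violate it. Evaluating this bound at a regular point gives $N\ell_N^2\le C$. Since $\sigma_N^2\le CN$ outside the neighborhood, $\ell_N\sigma_N\le C$ on the entire sweep. Equation (SM.14) now gives

$$E_N(\lambda_c+\ell_Ns_N)\to E_\infty(s)\qquad\text{whenever }s_N\to s,$$

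which is locally uniform convergence.

Suppose instead that $|s_N|\to\infty$ while $\lambda_N\to\lambda_c$. A bounded change of $v$ changes $s$ by $O(\mathcal F(s_N)^{-1/2})=o(|s_N|)$. Equation (14) then gives $\Psi_N''\to1$ locally uniformly. The limit is Gaussian, and Eq. (SM.13) gives $\liminf E_N(\lambda_N)\ge c_0$. Sequences that stay away from $\lambda_c$ obey the same bound, by Theorem 2(a).

On the other hand, $\limsup E_N(\lambda_P)\le\inf E_\infty<c_0$. Therefore $(\lambda_P-\lambda_c)/\ell_N$ is bounded, each of its limit points minimizes $E_\infty$, and $E_N(\lambda_P)\to c_*=\min E_\infty<c_0$.

Finally, the limiting sweep has infinite thermodynamic length in both directions. Theorem 1(a), applied at a minimizer, gives $c_*>\pi/2-1$. This proves Theorem 3(b). ∎
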